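# Minimax rates for Gaussian copula classification with monotone marginal likelihood ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the classification of two distributions that share a Gaussian copula but have their own marginals. Zhao and Wegkamp bounded the excess risk in this model by a distribution-dependent term plus, up to logarithms, $n^{-(\alpha+1)/(\alpha+3)}$, where $\alpha$ is the margin exponent. We determine the minimax rate, up to logarithms, when every marginal likelihood ratio is monotone. We allow a fixed number $s\ge3$ of relevant coordinates, a bounded precision matrix and a dimension polynomial in $n$, and we impose no smoothness or tail conditions. The rate is $n^{-2/5}$ for $\alpha\le 1/5$, $n^{-(\alpha+1)/(\alpha+14/5)}$ for $1/5\le\alpha\le1$, and $n^{-(\alpha+1)/(\alpha+2)}$ for $\alpha>1$. The exponent thus jumps from $10/19$ to $2/3$ at $\alpha=1$. For independent coordinates the last rate holds for every $\alpha$. For $\alpha\le1$, a single fixed and known correlation, however small, makes the problem polynomially harder.

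## 1. Introduction

### 1.1. Background

Let $(X,Y)\in\mathbb R^d\times\{0,1\}$ have equally likely classes. Write $P^y$ for the law of $(X|Y=y)$, and put $P=(P^0,P^1)$ and $\ell=\log(dP^1/dP^0)$. The Bayes rule is $\delta^*=\mathbb 1\{\ell>0\}$, and a rule $\delta$ has excess risk
$$\mathcal E(\delta)=\frac12\int_{\{\delta\ne\delta^*\}}|dP^1-dP^0| .$$
We observe $n$ independent draws from each class.

In the model of Zhao and Wegkamp [15], $P^0$ and $P^1$ have the same Gaussian copula, with correlation matrix $\Sigma$ and precision matrix $\Omega=\Sigma^{-1}$. Their marginals $P_{i|y}$ have continuous distribution functions $F_{i|y}$. Put
$$\alpha_{i|y}=\Phi^{-1}\circ F_{i|y},\quad z_i=\frac{\alpha_{i|1}+\alpha_{i|0}}2,\quad h_i=\frac{\alpha_{i|1}-\alpha_{i|0}}2,\quad g_i=\log\frac{dP_{i|1}}{dP_{i|0}} .$$
By [15, Theorem 1.1], $\ell$ is the sum of a *naive Bayes part* and a *copula part*:
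$$\ell=\sum_i g_i+Q,\qquad Q=-2h^T(\Omega-I)z. \tag{1}$$

The special case in which each $h_i$ is constant is semiparametric linear discriminant analysis (SeLDA) [9, 7, 11]. Cai and Zhang [3] obtained nearly parametric minimax rates for sparse quadratic discriminant analysis. They extended their method to the case in which one transformation makes both classes Gaussian. In all these submodels the marginal ROC curves belong to a parametric family. In the model of [15] they do not.

### 1.2. Limitation of the existing results

The rule of [15] estimates the $g_i$ with kernels, under smoothness assumptions. With margin exponent $\alpha$, its excess risk is bounded in [15, Theorem 2.12] by two contributions. The first is $n^{-(\alpha+1)/(\alpha+3)}$, up to logarithms, after optimal tuning. The second is the probability of an excluded set, which is evaluated only in a Gaussian example. This leaves open whether the exponent is optimal, whether the excluded set can be avoided, and whether the copula costs anything compared with independent coordinates.

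### 1.3. Proposed research

Some restriction on the marginals is necessary, since for $d=1$ the model contains every pair of continuous laws. We assume that each $g_i$ is monotone. Like the copula, this condition is invariant under increasing transformations of the coordinates. It holds in SeLDA and in the Gaussian example of [15]. It also holds for location shifts, the motivating scenario of [15, Section 1.2], whenever the marginal densities are log-concave.

**Definition 1.1.** Let $S''=\{i:F_{i|0}\ne F_{i|1}\}$ and $S=\{j:\Omega_{ij}\neq0\text{ for some }i\in S''\}\supset S''$. The class $\mathcal P_\alpha$ consists of the pairs $P$ with continuous marginals and a common Gaussian copula such that:

1. $|S|\le s$ and $\lambda_{\max}(\Omega)\le\kappa$;
2. each $g_i$ has a monotone version, increasing or decreasing, with values in $[-\infty,\infty]$;
3. $\mathbb P(0<|\ell(X)|\le t)\le C_0t^\alpha$ for all $t>0$.

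The last condition is the margin assumption of [1], in the form used in [15]. Define
$$\psi(\alpha)=\begin{cases}2/5,&0\le\alpha\le1/5,\\ (\alpha+1)/(\alpha+14/5),&1/5\le\alpha\le1,\\ (\alpha+1)/(\alpha+2),&\alpha>1.\end{cases}$$

**Theorem 1.2.** Fix $s\ge3$, $\kappa>1$, $\alpha\ge0$ and $C_0,C_d>0$. There is a constant $C$ such that, for all large $n$ and $3\le d\le n^{C_d}$,
$$(\log n)^{-C}n^{-\psi(\alpha)}\le\inf_{\hat\delta}\sup_{P\in\mathcal P_\alpha}\mathbb E\,\mathcal E(\hat\delta)\le(\log n)^Cn^{-\psi(\alpha)} .$$
On the subclass where $\Sigma=I$, the same bounds hold with exponent $(\alpha+1)/(\alpha+2)$ for every $\alpha\geq0$.

*Proof.* Combine Theorems 2.1, 2.2 and 2.3. ∎

For $1/5\le\alpha\le1$, the number $3$ in the exponent of [15] can therefore be lowered to $14/5$ on this class, and no further. No excluded set is needed. Without a margin assumption, correlation slows the rate from $n^{-1/2}$ to $n^{-2/5}$.

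The following heuristic explains the exponents. A monotone $g_i$ can be estimated to accuracy $t$, except on a mass of about $1/(nt^2)$ in each of its roughly $1/t$ level intervals. These errors matter only where $|\ell|\le t$.

- If every level mattered, the affected mass would be $1/(nt^3)$. Balancing it with $t^\alpha$ gives the exponent of [15].
- Under independence, only boundedly many levels matter on each axis-parallel line, and the mass is $1/(nt^2)$.
- Under correlation, the copula part can cancel the naive Bayes part. Cancellation to accuracy $t$ is possible on an area $t^{1/5}$, and essentially on no more. The mass is then $1/(nt^{14/5})$.

The main work is to prove this sublevel set estimate and to construct an example attaining it.

Several of our tools come from earlier work. Estimation of a single monotone likelihood ratio is studied in [13], and our confidence bands adapt those of [14, 6]. Counting rectangles in a sublevel set is an argument of Carbery, Christ and Wright [5]. We need a three-point variant, because $\ell$ may be discontinuous and none of its derivatives is bounded below. For $\alpha>1$ we exchange one marginal at a time on sets with simple axis-parallel sections. This idea underlies the uniform laws for product spaces in [4, 8].

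### 1.4. Outline of the paper

Section 2 constructs two decision rules and states the upper and lower bounds. Section 3 studies the geometry of $\ell$, and Section 4 studies the estimators. Their proofs are in Sections 5, 6 and 7, respectively.

### 1.5. Conventions and notations

Put $L=\log n$, $B=\sqrt{2L}$ and $\epsilon=L/\sqrt n$. Positive constants $c,C$ may change between occurrences. They depend only on $s,\kappa,\alpha,C_0,C_d$, and on the correlation $\rho$ in the lower bound. We assume throughout that $d\le n^{C_d}$ and that $n$ is large in terms of these parameters.

**The notation $a\lesssim b$ means $a\le CL^Cb$.** We write $|E|$ for Lebesgue measure, $e_i$ for a coordinate vector, and $\phi,\phi_\Sigma$ for the $N(0,1)$ and $N(0,\Sigma)$ densities. The measures $\mu=P^0\wedge P^1$ and $\mu_i=P_{i|0}\wedge P_{i|1}$ have as density the minimum of the two densities. Finally, $m_{i|y}=\min(F_{i|y},1-F_{i|y})$.

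## 2. Construction and performance summary of the decision rules

Let $\hat P_{i|y}$ be the empirical marginals, and define $\hat m_{i|y},\hat z_i,\hat h_i$ from them. Let $\hat\Sigma$ be the sine-transformed Kendall's tau matrix, as in [10, 15].

### 2.1. Estimation of the naive Bayes part

Let $\hat S$ be the set of $i$ for which some half-line $J$ satisfies
$$\big|\hat P_{i|1}(J)^{1/2}-\hat P_{i|0}(J)^{1/2}\big|>2\epsilon .$$
For $i\in\hat S$ fix one such $J$. Declare $g_i$ increasing if $J$ is a right half-line favoring class 1 or a left half-line favoring class 0. In that case put
$$\underline g_i(x)=\sup_{I\subset(-\infty,x]}2\log\frac{(\hat P_{i|1}(I)^{1/2}-\epsilon)_+}{\hat P_{i|0}(I)^{1/2}+\epsilon},\qquad \overline g_i(x)=\inf_{I\subset[x,\infty)}2\log\frac{\hat P_{i|1}(I)^{1/2}+\epsilon}{(\hat P_{i|0}(I)^{1/2}-\epsilon)_+},$$
where $I$ ranges over intervals. Otherwise declare $g_i$ decreasing, and exchange the two half-lines in these definitions. Put $w_i=\overline g_i-\underline g_i$.

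### 2.2. Estimation of the copula part

For $i\in\hat S$, let $\hat b_i$ minimize $\|\hat\Sigma b-e_i\|_\infty$ over vectors with at most $s$ nonzero entries. Let $\hat N$ be the union of the supports of the $\hat b_i$. Put
$$\hat Q=-2\sum_{i\in\hat S}\hat h_i\,(\hat b_i-e_i)^T\hat z,\qquad \hat\ell=\sum_{i\in\hat S}\underline g_i+\hat Q .$$

### 2.3. The decision rules and their performance

Where $\hat\ell$ is unreliable, one of the classes has little mass, so we predict the other. For $i\in\hat S$ define
$$\begin{aligned}D_{i,1}&=\{\hat m_{i|0}<2L^5/n\}\cup\{w_i>3,\ \overline g_i\ge0\},\\ D_{i,0}&=\{\hat m_{i|1}<2L^5/n\}\cup\{w_i>3,\ \overline g_i<0\}.\end{aligned}$$
The rule $\hat\delta_n$ predicts 1 if some $x_i\in D_{i,1}$. Failing that, it predicts 0 if some $x_i\in D_{i,0}$. At the remaining points it predicts 1 exactly when $\hat\ell(x)$ is defined and positive. Among the parameters of the class, it uses only $s$.

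**Theorem 2.1.** For $0\le\alpha\le1$, we have $\sup_{P\in\mathcal P_\alpha}\mathbb E\,\mathcal E(\hat\delta_n)\lesssim n^{-\psi(\alpha)}$.

*Proof.* See Section 5.1. ∎

The second rule is a minimum distance rule. With $I$ ranging over intervals, put
$$\operatorname{dist}(P,\tilde P)=\max\Big\{\|\Sigma-\tilde\Sigma\|_{\max},\ \sup_{i,y,I}\big|P_{i|y}(I)^{1/2}-\tilde P_{i|y}(I)^{1/2}\big|\Big\}.$$
The same formula defines the distance to the empirical summary $\hat P=(\hat\Sigma,(\hat P_{i|y}))$. Continuous distribution functions are separable in the supremum norm, so every $\mathcal Q\subset\mathcal P_\alpha$ contains a sequence that is dense for this distance. Let $\tilde P$ be its first member within $2\epsilon$ of $\hat P$. Let $\tilde\delta_n$ be the Bayes rule of $\tilde P$, in the version given by Lemma 3.6. If there is no such member, predict 0.

**Theorem 2.2.** Let $\mathcal Q=\mathcal P_\alpha$ with $\alpha>1$, or let $\mathcal Q=\{P\in\mathcal P_\alpha:\Sigma=I\}$ with $\alpha\ge0$. Then $\sup_{P\in\mathcal Q}\mathbb E\,\mathcal E(\tilde\delta_n)\lesssim n^{-(\alpha+1)/(\alpha+2)}$.

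*Proof.* See Section 5.2. ∎

### 2.4. Lower bounds, and discussion

**Theorem 2.3.**

(a) For every $\alpha\geq 0$, the minimax excess risk over $\{P\in\mathcal P_\alpha:\Sigma=I\}$ is at least $cn^{-(\alpha+1)/(\alpha+2)}$.

(b) Let $0\le\alpha\le1$, $s,d\ge3$, and fix $0<\rho\le1-1/\kappa$. Let $\Sigma$ be the known matrix whose only nonzero off-diagonal entries are $\Sigma_{12}=\Sigma_{21}=\rho$. The minimax excess risk over the members of $\mathcal P_\alpha$ with this $\Sigma$ is at least $L^{-C}n^{-\psi(\alpha)}$. This remains true if all marginal densities are required to be $C$-Lipschitz.

*Proof.* See Section 5.3. ∎

The slow rate is thus caused neither by estimating $\Sigma$ nor by discontinuous densities. We do not determine the logarithmic factors or the dependence on $s$ and $\kappa$. The rule $\tilde\delta_n$ needs to know the class, and we make no computational claim for it.

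## 3. Detailed study of the log density ratio

### 3.1. A normal form

Since $\Omega_{ij}=0$ for $i\in S''$ and $j\notin S$, the law of $X_{S^c}$ given $X_S$ is the same in both classes. In this section and in Section 6 we therefore discard the coordinates outside $S$. We write $\Sigma$ for $\Sigma_{SS}$ and $\Omega$ for its inverse. This preserves $\lambda_{\max}(\Omega)\le\kappa$ and the nonzero entries of the rows indexed by $S''$, so it preserves $Q$.

After changing the signs of some coordinates, we may assume that every $g_i$ is nondecreasing. Then $F_{i|1}\le F_{i|0}$. Let $O_i=\{F_{i|1}>0,\ F_{i|0}<1\}$ and $O=\prod_iO_i$. Outside $O$ we have $\ell=\pm\infty$ almost everywhere. If some $O_i$ is empty, a threshold on $x_i$ separates the classes perfectly. Sections 3.1 and 3.2 concern the other case.

**Lemma 3.1.** The function $z_i$ maps $O_i$ onto $\mathbb R$. Regard $g_i$ and $h_i$ as functions of $z_i$. Then $g_i$ is finite and nondecreasing, and $h_i$ is Lipschitz with almost everywhere derivative
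$$\tau_i:=\tanh(g_i/2+z_ih_i).$$
On $O$, the classes have densities $f^y(z)=\phi_\Sigma(z\pm h)\prod_i(1\pm\tau_i)$, with the plus sign for $y=1$. In particular,
$$\ell/2=\sum_i\operatorname{artanh}\tau_i-h^T\Omega z. \tag{2}$$
Let $T$ be the box of $z$ on which all $m_{i|y}\ge1/n$. On $T$ we have $|z_i|,|h_i|\le B$ and $|g_i|\le L$. There $f:=\min(f^0,f^1)$ satisfies
$$f\le C\,\frac{d\mu_i}{dz_i}\le C,\qquad f\le CB(1-\tau_j^2)(1-\tau_k^2)\quad(j\ne k). \tag{3}$$

Along a coordinate line, $\ell$ can jump upward but can decrease only through $Q$. We use this in the following form.

**Lemma 3.2.** Let $\Psi=g+q$ on an interval $J$, with $g$ nondecreasing and $q$ locally Lipschitz.

(a) If $a<b$ and $\Psi(a)\ge c_2>c_1\ge \Psi(b)$, then $\int_a^b\mathbb 1\{c_1<\Psi<c_2\}|q'|\ge c_2-c_1$.

(b) The number of sets $\{3kt\le g<3(k+1)t\}$, $k\in\mathbb Z$, that meet $\{|\Psi|\le t\}$ is at most
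$$2+\frac2t\int_J\mathbb 1\{|\Psi|\le2t\}|q'| .$$

Lemmas 3.1 and 3.2 are proved in Section 6.1.

### 3.2. Sublevel sets

A *cell* is a box on which $|z_i|,|h_i|\le B$ and $|g_i|\le L$, and on which each $\operatorname{artanh}\tau_i$ oscillates by at most 1. On $T$ the function $g_i$ is monotone and $z_ih_i$ is $2B$-Lipschitz. Hence $T$ can be partitioned into $\lesssim1$ cells. Define
$$\omega_j=\max_{k\ne j}|\Omega_{jk}|,\qquad \nu_j=|\tau_j|+|(\Omega h)_j|,\qquad\theta=\max_j\omega_j\nu_j,$$
where an empty maximum is zero. The next result says that $\ell$ is seldom small where $Q$ varies.

**Proposition 3.3.** On a cell we have $|\partial_iQ|\le CB\theta$ for every $i$. If $M$ is the supremum of $f$ on a cell contained in $T$, then for $1/n\le t\le C$ and $\lambda>0$,
$$\big|\{z\text{ in the cell}:|\ell|\le t,\ \theta\ge\lambda\}\big|\lesssim\Big(\frac t{\lambda^2}\Big)^{1/5}+\Big(\frac t{\lambda\sqrt M}\Big)^{1/3}.$$

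*Proof.* See Section 6.4. ∎

The proposition rests on a planar counting lemma. Square brackets denote divided differences. A *row* of a planar set is a section with the second coordinate fixed.

**Lemma 3.4.** Let $I,J$ be intervals of length at most $r$. Let $h$ be an indefinite integral of $\tau$ on $I$, where $\tau(u)+Ku$ is nondecreasing. Fix $0<\gamma\le K$ and $\delta>0$. Call a triple $u_1<u_2<u_3$ *spread* if both gaps are at least $\delta$. Call it *straight* if
$$|h[u_1,u_2,u_3]|\le\gamma\quad\text{and}\quad\max_{m}|\tau(u_m)-h[u_1,u_3]|\le2\gamma(u_3-u_1).$$
Let $E\subset I\times J$ be a Borel set, no row of which contains a spread straight triple. Suppose that
$$|a(u)-p(v)h(u)-q_1(v)u-q_0(v)|\le t\quad\text{on }E,$$
where $p$ is affine with slope $\pm\omega$, $\omega>0$, and $a,q_0,q_1$ are arbitrary functions. Then
$$|E|\le Cr\delta+Cr\log(2+r/\delta)\Big(\frac{Kt}{\omega\gamma^2}\Big)^{1/3}.$$

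*Proof.* See Section 6.2. ∎

For a given cell, let $H_i$ be the closed convex hull of the values of $\tau_i$, and put $\eta_i=\max_{\tau\in H_i}(1-\tau^2)$. The oscillation condition gives
$$e^{-2}\eta_i\le1-\tau^2\le\eta_i\qquad(\tau\in H_i). \tag{4}$$

**Lemma 3.5.** In a cell, freeze all coordinates except $(u,v)=(z_j,z_k)$, where $j\neq k$ and $\omega:=|\Omega_{jk}|>0$. Take a rectangle in this slice with sides at most $r\le CB$. Let $E$ be its subset where $|\ell-\ell_0|\le t$, for any $\ell_0\in\mathbb R$ and $1/n\le t\le C$.

(a) For every $\nu>0$, $\ |E\cap\{\nu_j\ge\nu\}|\lesssim r\,\{t/(\omega\eta_j\nu^2)\}^{1/5}$.

(b) If $\Gamma_j:=(\Omega h)_j+\tau_j(\Omega z)_j$ has constant sign and modulus at least $r/4$ on the rectangle, then $|E|\lesssim\{t/(\omega\eta_j)\}^{1/3}$.

(c) If $\tau_j+\tau_k$ has constant sign and modulus at least $\zeta>0$ on the rectangle, then $|E|\lesssim\{t/(\omega\zeta)\}^{1/3}$.

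*Proof.* See Section 6.3. ∎

### 3.3. The case $\alpha>1$

The jump of the exponent comes from the following rigidity property.

**Lemma 3.6.** Let $P\in\mathcal P_\alpha$, with $\alpha>1$ or $\Sigma=I$. Up to $(P^0+P^1)$-null sets, $\{\ell>0\}$ and $\{\ell<0\}$ equal Borel sets $G^+$ and $G^-$ that depend only on $x_S$. Every axis-parallel section of $G^+$ or $G^-$ is a half-line, the empty set or the whole line.

*Proof.* See Section 6.5. ∎

The version of the Bayes rule used in $\tilde\delta_n$ is the indicator of $G^+$.

## 4. Detailed study of the estimators

All results in this section are proved in Section 7.

**Lemma 4.1.** The event $\mathcal A=\{\operatorname{dist}(P,\hat P)\le\epsilon\}$ has probability at least $1-1/n$.

For the analysis, extend the definition of $w_i$ by putting $w_i=|g_i|$ for $i\notin\hat S$.

**Lemma 4.2 (naive Bayes part).** On $\mathcal A$ we have $\hat S\subset S''$, and $\underline g_i\le g_i\le\overline g_i$ for $i\in\hat S$. Moreover, for $0<t\le1$:

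(a) if $i\notin\hat S$, then $(P_{i|0}+P_{i|1})(w_i>t)\le C\epsilon^2/t^2$;

(b) for every $i$ and every interval $I$ on which $g_i$ is finite and oscillates by at most $t$, we have $\mu_i(I\cap\{w_i>3t\})\le C\epsilon^2/t^2$;

(c) if $i\in\hat S$, then $P_{i|0}(D_{i,1})+P_{i|1}(D_{i,0})\lesssim1/n$.

**Lemma 4.3 (copula part).** Let $m(x)$ be the minimum of $m_{i|y}(x_i)$ over $i\in S\cup\hat N$ and $y\in\{0,1\}$. On $\mathcal A$, if $m(x)\ge L^5/n$, then
$$|\hat Q(x)-Q(x)|\le CL\epsilon/\sqrt{m(x)}\le1 .$$

**Lemma 4.4.** Let $P,\tilde P\in\mathcal P_\alpha$ satisfy $\operatorname{dist}(P,\tilde P)\le3\epsilon$. Let $D$ be a Borel set that depends on at most $2s$ coordinates and whose axis-parallel sections are intervals. Then
$$|P^y(D)^{1/2}-\tilde P^y(D)^{1/2}|\lesssim n^{-1/2},\qquad y=0,1.$$

## 5. Proofs for Section 2

### 5.1. Proof of Theorem 2.1

By Lemma 4.1 we may fix a sample in $\mathcal A$.

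**Step 1: exceptional points.** By Lemma 4.2(c), the points decided through the sets $D_{i,y}$ contribute $\lesssim1/n$ to the excess risk.

For $i\in(S\cup\hat N)\setminus\hat S$, we also discard the points where $w_i>1$ or $\min_ym_{i|y}<L^5/n$. For these $i$ we have $|m_{i|0}^{1/2}-m_{i|1}^{1/2}|\le4\epsilon$. Together with Lemma 4.2(a), this shows that the discarded points have probability $\lesssim1/n$ in both classes.

At every remaining point, $m(x)\ge L^5/n$ and $z\in T$. A wrong decision at such a point forces
$$|\ell|\le\sum_{i\in S}w_i+|\hat Q-Q|\le3s+1 .$$
Let $E_t$ be the set of these wrong decisions with $t/2<|\ell|\le t$, where $t$ runs through the numbers $(3s+1)2^{-k}\ge1/n$, $k\geq0$. Since $|dP^1-dP^0|=(e^{|\ell|}-1)\,d\mu$,
$$\mathcal E(\hat\delta_n)\lesssim\frac1n+\sum_tt\,\mu(E_t). \tag{5}$$

On $E_t$, either $|\hat Q-Q|>t/4$ or some $w_i>t/(4s)$. By Lemma 4.3, the first alternative requires $m(x)\lesssim1/(nt^2)$, so it has $\mu$-mass $\lesssim1/(nt^2)$. It remains to bound $\int_Wf$ on each cell, where $i\in S$ is fixed and
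$$W=\{|\ell|\le t,\ w_i>t/(4s)\}.$$

**Step 2: counting levels.** The function $\tau_i+2Bz_i$ is nondecreasing. Hence the $i$th side of the cell splits into $\lesssim t^{-1/2}$ intervals $J$ on which $z_i$ and $\tau_i$ oscillate by at most $\sqrt t$. Fix one such $J$ and fix the other coordinates. Then $\theta$ oscillates by at most $C\sqrt t$ on $J$. Put $l_J=|J\cap\{|\ell|\le2t\}|$.

Each level set $\{3kt\le g_i<3(k+1)t\}$ splits into $36s$ intervals on which $g_i$ oscillates by at most $t/(12s)$. By Lemma 4.2(b) and (3), it contributes $\lesssim1/(nt^2)$ to $\int_J\mathbb 1_Wf\,dz_i$. Lemma 3.2(b) and the bound $|\partial_iQ|\le CB\theta$ limit the number of contributing levels. Therefore
$$\int_J\mathbb 1_Wf\,dz_i\lesssim\min\Big\{Ml_J,\ \frac1{nt^2}\Big(1+\frac{l_J\sup_J\theta}t\Big)\Big\}.$$
Sum over $J$ and integrate over the other coordinates. With $N=nt^3$, this gives on the cell
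$$\int_Wf\lesssim\frac1{nt^{5/2}}+\int_{\{|\ell|\le2t,\ \theta\ge\sqrt t\}}\min(M,\theta/N)\,dz .$$

**Step 3: the sublevel estimate.** Split the last integral into the dyadic ranges $\lambda\le\theta<2\lambda$. The quantity $A=\min(M,\lambda/N)$ satisfies $A\lesssim\min(1,1/N)$, as well as
$$A\le A^{3/5}(\lambda/N)^{2/5},\qquad A\le A^{1/2}(\lambda/N)^{1/3}M^{1/6}.$$
Use these two inequalities on the two terms of Proposition 3.3, respectively. Summing over ranges, cells and coordinates, we get
$$t\mu(E_t)\lesssim\frac1{nt^{3/2}}+\min(1,N^{-1})^{3/5}\,\frac{t^{6/5}}{N^{2/5}}+\min(1,N^{-1})^{1/2}\,\frac{t^{4/3}}{N^{1/3}}. \tag{6}$$

**Step 4: summation.** Suppose $t\le n^{-1/3}$. The last two terms of (6) are then $n^{-2/5}$ and $(t/n)^{1/3}\le n^{-2/5}$. Also $t\mu(E_t)\le t$, and $\min\{t,1/(nt^{3/2})\}\le n^{-2/5}$. Thus $t\mu(E_t)\lesssim n^{-2/5}$.

For $t\ge n^{-1/3}$, (6) gives
$$t\mu(E_t)\lesssim n^{-1}t^{-9/5}+n^{-5/6}t^{-7/6}, \tag{7}$$
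which is again $\lesssim n^{-2/5}$. By (5), this settles the case $\alpha\le1/5$.

For $1/5\le\alpha\le1$, put $t_*=n^{-1/(\alpha+14/5)}\in[n^{-1/3},n^{-5/19}]$. If $t\le t_*$, the margin assumption gives $t\mu(E_t)\le C_0t_*^{1+\alpha}$. If $t\ge t_*$, use (7), whose right side decreases in $t$. At $t_*$ its first term equals $t_*^{1+\alpha}$. The ratio of its second term to its first is $n^{1/6}t_*^{19/30}\le1$. Hence (5) is $\lesssim t_*^{1+\alpha}=n^{-\psi(\alpha)}$. ∎

### 5.2. Proof of Theorem 2.2

On $\mathcal A$, the pair $\tilde P$ exists and $\operatorname{dist}(P,\tilde P)\le3\epsilon$. The rule errs on $G^+\setminus\tilde G^+$ and on $G^-\cap\tilde G^+$. By Lemma 3.6, Lemma 4.4 applies to both sets.

Take $D=G^+\setminus\tilde G^+$ and put $\Delta=P^1(D)-P^0(D)$, which we may assume is positive. Since $\tilde P^1(D)\le\tilde P^0(D)$, Lemma 4.4 gives $P^1(D)^{1/2}-P^0(D)^{1/2}\lesssim n^{-1/2}$. Hence $\Delta^2\lesssim P^1(D)/n$.

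For $0<t\le1$, splitting $D$ according to whether $\ell\le t$ gives $P^1(D)\le2C_0t^\alpha+2\Delta/t$. With $t=\Delta^{1/(1+\alpha)}$ we obtain $\Delta^2\lesssim\Delta^{\alpha/(1+\alpha)}/n$. That is, $\Delta\lesssim n^{-(\alpha+1)/(\alpha+2)}$. The other set is handled by exchanging the classes. ∎

### 5.3. Proof of Theorem 2.3

Fix a smooth density $\varphi$ supported in $[0,1]$. For small $q>0$ and bounded $\ell_0$, consider a coordinate whose densities in classes 0 and 1 are
$$(1-q)\varphi(\cdot+1)+q\varphi\qquad\text{and}\qquad qe^{-\ell_0}\varphi+(1-qe^{-\ell_0})\varphi(\cdot-1). \tag{8}$$
Its log likelihood ratio is monotone, with values $-\infty$, $-\ell_0$ and $+\infty$. All coordinates not mentioned below are independent standard normal in both classes.

For part (a), use (8) with $\ell_0=\pm t$, where $t=n^{-1/(\alpha+2)}$ and $q=\min(1,C_0)t^\alpha/3$. Both pairs belong to $\mathcal P_\alpha$. Their class laws are at squared Hellinger distance at most $Cqt^2\le C/n$. The two excess risks of any rule sum to at least $cqt$. Le Cam's two-point bound [12, Chapter 2] proves (a).

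For part (b), put
$$\beta=\max(\alpha,1/5),\qquad t=n^{-1/(\beta+14/5)},\qquad r=t^{1/5},\qquad p=t^{\beta-1/5}L^{-2}.$$
Define $R>\rho$ by $\phi(R-\rho)=p$. Then $npt^3=L^{-2}$, $R\to\infty$ and $R\le\sqrt L$. In particular, $r=o(R^{-k})$ for every $k$.

We construct the first two coordinates directly on the $z$ scale, by setting
$$F_{i|0}=\Phi(z_i-h_i),\qquad F_{i|1}=\Phi(z_i+h_i).$$
The derivatives $h_i'$ will be uniformly Lipschitz and $O(R^{-2})$. These are therefore distribution functions with uniformly Lipschitz densities. Since $g_i/2=\operatorname{artanh}h_i'-z_ih_i$, the likelihood ratio is nondecreasing provided that, almost everywhere,
$$\frac{h_i''}{1-h_i'^2}+V_i\ge0,\qquad V_i:=-h_i-z_ih_i'. \tag{9}$$
Until Step 5, the symbols $\Sigma$, $\Omega$ and $\ell$ refer to these two coordinates.

**Step 1: a curve of critical points.** Let $a=1/(1-\rho^2)$ and $\mathsf J=\operatorname{diag}(1,-1)$, so that $\mathsf J\Omega+\Omega \mathsf J=2a\mathsf J$. For $|\sigma|\le R^{-3}$ define
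$$\xi=e^{\sigma\Omega}(R,-1)^T,\qquad\zeta=\Sigma\xi,\qquad\tau=R^{-2}e^{-2a\sigma},\qquad H=-\tau\Sigma \mathsf J\xi .$$
Then $\xi=(R,-1)^T+O(R^{-2})$ and $H=-(1,\rho)^T/R+O(R^{-2})$. Differentiation in $\sigma$ gives $\dot\zeta=\xi$ and $\dot H=\tau \mathsf J\xi$. It also shows that
$$\ell_*:=-2H^T\xi=2\tau(\xi_1^2-\xi_2^2)$$
is constant, equal to $2(1-R^{-2})$.

Call the range of $\zeta_i$ the $i$th *window*, and define $h_i$ on it by $h_i(\zeta_i)=H_i$. Then $h_1'=\tau$ and $h_2'=-\tau$, and
$$\begin{aligned}V_1&=-2\rho\tau\xi_2\sim2\rho R^{-2},&\qquad h_1''&=-2a\tau/\xi_1=O(R^{-3}),\\ V_2&=2\rho\tau\xi_1\sim2\rho R^{-1},& h_2''&=2a\tau/\xi_2=O(R^{-2}).\end{aligned}$$
So (9) holds. It continues to hold after any change within the windows of size
$$O(r)\text{ in }h_i\text{ and }h_i',\qquad O(R^{-3})\text{ in }h_1'',\qquad O(R^{-2})\text{ in }h_2''. \tag{10}$$

**Step 2: extension to the line.** On each side of the second window, let $h_2'$ pass linearly to zero over unit length and then stay zero. There $h_2=-\rho/R+O(R^{-2})$, $V_2\ge-h_2$ and $h_2''=O(R^{-2})$. So (9) holds.

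To the left of the first window, let $h_1'$ pass linearly to zero over length $1/R$ and then stay zero. It reaches zero at a point $z_-=R-\rho-O(1/R)$. To the left of the window we have $h_1''\ge0$, and $V_1$ is at least its value at the left end of the window.

To the right of the right endpoint $z_+$, put $h_1(z_1)=h_1(z_+)(z_1/z_+)^{-b}$, with $b$ chosen to make $h_1'$ continuous. Then $V_1=(1-b)|h_1|$, so $1-b\sim2\rho/R$. Since $|h_1''|\le2|h_1|/z_1^2$, (9) holds here too.

The following properties hold, and are unaffected by changes of size (10):
$$(\Omega h)_1=-R^{-1}+O(R^{-2})\ \text{ if }z_1\le z_+,\qquad h_1'\ge cB^{-2}\ \text{ if }z_+\le z_1\le B. \tag{11}$$

**Step 3: flattening $\ell$.** Consider the values $\sigma\in5r\mathbb Z$ with $|\sigma|\le R^{-3}/2$. There are at least $cR^{-3}/r$ of them. For each $i$, the corresponding intervals $[\zeta_i-2r,\zeta_i+2r]$ are disjoint and lie in the window. We make two modifications for each such $\sigma$.

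Let $\chi$ be smooth, equal to 1 on $[-1,1]$ and supported in $(-2,2)$. Put $\tau_1^*=\tau$ and $\tau_2^*=-\tau$, and let $l_i(z_i)=H_i+\tau_i^*(z_i-\zeta_i)$ be the tangent line. First replace $h_i$ by
$$h_i+\chi\big((z_i-\zeta_i)/r\big)(l_i-h_i).$$
This change obeys (10), and now $h_i=l_i$ on $[\zeta_i-r,\zeta_i+r]$. Because $\Omega H+\tau \mathsf J\xi=0$, the function $l^T\Omega z$ has no linear term at $\zeta$:
$$l^T\Omega z=H^T\xi+a\sum_i\tau_i^*(z_i-\zeta_i)^2 .$$
Hence, if $h_i=l_i+\Delta_i$ on this square, (2) gives
$$\frac{\ell-\ell_*}2=\sum_{i=1}^2\Big\{\operatorname{artanh}(\tau_i^*+\Delta_i')-\operatorname{artanh}\tau_i^*-a\tau_i^*(z_i-\zeta_i)^2-\xi_i\Delta_i\Big\}-\Delta^T\Omega(z-\zeta). \tag{12}$$

Next put $w=Rr^2$, and pack $[\zeta_i-r,\zeta_i+r]$ with consecutive intervals of length $4w$. On one of them, with center $u_0$, let $\Delta_i$ solve the differential equation that makes the $i$th brace in (12) vanish, with $\Delta_i(u_0)=0$. The equation gives $|\Delta_i'|\le a\tau r^2+|\xi_i||\Delta_i|$, and $|\xi_i|w\to0$. Therefore
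$$|\Delta_i'|\le2a\tau r^2,\qquad|\Delta_i|\le4a\tau r^2w,\qquad\Delta_i''=O(r).$$
Add $\chi((z_i-u_0)/w)\Delta_i$ to $h_i$. Its second derivative is $O(\tau r^2/w+r)=O(R^{-3})$, so this change also obeys (10).

Let $A_i^\sigma$ be the union of the middle halves of the small intervals. Then $|A_i^\sigma|\ge r/2$. On $A_1^\sigma\times A_2^\sigma$ both braces in (12) vanish, and so
$$|\ell-\ell_*|\le C\tau r^3w\le r^5=t. \tag{13}$$

**Step 4: the hypercube.** Pack every component of every $A_1^\sigma$ with consecutive intervals $U=[u_U,u_U+w']$, where $w'=R^3t$. Let $\chi_1$ be smooth and supported in $(0,1)$, with $\chi_1'=2$ on $[1/4,3/4]$. For signs $\varsigma=(\varsigma_U)$, add to $h_1$ the function
$$\sum_U\varsigma_U\,tw'\chi_1\big((z_1-u_U)/w'\big).$$
This change obeys (10). Denote the resulting densities by $f^y_\varsigma$ and their log ratio by $\ell_\varsigma$.

For $U\subset A_1^\sigma$, let $F_U$ be the product of the middle half of $U$ with $A_2^\sigma$. The union $F$ of the $F_U$ has $|F|\ge cR^{-3}r$. On $F_U$, the term $2\operatorname{artanh}h_1'$ has moved by at least $4t$ in the direction $\varsigma_U$, while $h^T\Omega z$ has moved by $O(Rtw')=o(t)$. By (13),
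$$\varsigma_U(\ell_\varsigma-\ell_*)\ge2t\quad\text{on }F_U. \tag{14}$$

On $F$ we have $z\pm h=\zeta(0)+O(1/R)$, where $\zeta_1(0)=R-\rho$ and $\zeta_2(0)-\rho\zeta_1(0)=-(1-\rho^2)$. Hence $f^y_\varsigma\ge cp$ on $F$. Likewise, for $z_1\ge z_-$, both $f_\varsigma^y$ and its first marginal density are at most $Cp$.

Flipping $\varsigma_U$ changes $\log f^y_\varsigma$ only for $z_1\in U$, and there by at most $Ct(1+w'\|z\|)$. Given $z_1\in U$, the factor $1+w'\|z\|$ has bounded second moment. The squared Hellinger distance between neighbors is therefore at most
$$Cpw't^2=CR^3pt^3=o(1/n). \tag{15}$$

**Step 5: the margin assumption.** Let $\Pi_\varsigma$ be the average of the two bivariate laws, and let $\Pi_\varsigma'$ be its restriction to $\{z_1\ge z_-\}$.

For $z_1\le z_-$, the function $\ell_\varsigma$ is affine in $z_1$, with slope at least $1/R$ by (11). The conditional density of $z_1$ given $z_2$ is bounded. This region therefore contributes at most $CRu$ to $\Pi_\varsigma(|\ell_\varsigma-\ell_0|\le u)$, for all $\ell_0$ and $u>0$.

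The square $[-B,B]^2$ is a cell with $\eta_1\ge1/2$, and $\nu_1\ge cB^{-2}$ on it by (11). Its complement has mass at most $n^{-1/2}\le t$. Lemma 3.5(a) gives, for all $\ell_0$ and $t\le u\le1$,
$$\Pi'_\varsigma(|\ell_\varsigma-\ell_0|\le u)\lesssim pu^{1/5}+t\lesssim u^\beta. \tag{16}$$

To handle $u<t$, we choose $\ell_0$ by averaging. For a finite measure $\Lambda$ on $\mathbb R$ and $A>0$, the Hardy–Littlewood maximal inequality states that
$$\Big|\Big\{\ell_0:\sup_{u>0}\frac{\Lambda[\ell_0-u,\ell_0+u]}{2u}>A\Big\}\Big|\le\frac{3\Lambda(\mathbb R)}A .$$
Let $\Lambda$ be the image of $\Pi'_\varsigma$ under $\ell_\varsigma$, restricted to $[\ell_*-2t,\ell_*+2t]$. By (16), $\Lambda(\mathbb R)\le L^Ct^\beta$. Take $A=12L^Ct^{\beta-1}$. For each $\varsigma$, at least $7/8$ of the points $\ell_0\in[\ell_*-t,\ell_*+t]$ then satisfy
$$\Pi'_\varsigma(|\ell_\varsigma-\ell_0|\le u)\lesssim t^{\beta-1}u\le u^\beta\qquad(0<u\le t).$$
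By Fubini's theorem, a single such $\ell_0$ works for at least $7/8$ of the sign vectors. Fix it, and call those vectors *good*. For every good $\varsigma$,
$$\Pi_\varsigma(|\ell_\varsigma-\ell_0|\le u)\le L^{C_1}\min(u,1)^\beta\qquad(u>0),$$
with a constant $C_1>0$.

Now add an independent third coordinate of the form (8), with this $\ell_0$ and $q=\min(1,C_0)L^{-C_1}$. The full log ratio equals $\ell_\varsigma-\ell_0$ when $x_3\in[0,1]$, and is infinite otherwise. Since $\ell_0>0$, the event $x_3\in[0,1]$ has probability at most $q$ in each class. As $\beta\ge\alpha$, every good $\varsigma$ gives a member of $\mathcal P_\alpha$.

**Step 6: conclusion.** By (14), the full log ratio has sign $\varsigma_U$ and modulus at least $t$ on $F_U\times[0,1]$. Hence $\mathcal E(\delta)\ge ctpq\,\mathcal L_\varsigma(\delta)$, where
$$\mathcal L_\varsigma(\delta)=\sum_U\int_{F_U\times[0,1]}\mathbb 1\big\{\delta\ne\mathbb 1\{\varsigma_U=1\}\big\}\,\varphi(x_3)\,dz\,dx_3\le|F| .$$
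Here any further coordinates are averaged out.

We finish with Assouad's argument [12, Chapter 2]. By (15), the sample laws of neighboring sign vectors are at total variation distance $o(1)$. Pairing neighbors in each term of the sum shows that, for any empirical rule, the average of $\mathbb E\mathcal L_\varsigma$ over all $\varsigma$ is at least $|F|/4$. The vectors that are not good contribute at most $|F|/8$ to this average. Some good $\varsigma$ therefore has
$$\mathbb E\,\mathcal E\ge ctpq|F|\ge L^{-C}t^{1+\beta}=L^{-C}n^{-\psi(\alpha)} .\qquad∎$$

## 6. Proofs for Section 3

### 6.1. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Monotonicity of $g_i$ gives, on $O_i$,
$$F_{i|1}\le\frac{F_{i|1}}{F_{i|0}}\le e^{g_i}\le\frac{1-F_{i|1}}{1-F_{i|0}}\le\frac1{1-F_{i|0}}. \tag{17}$$
The function $z_i$ is continuous and nondecreasing. It tends to $-\infty$ at the left end of $O_i$, where $F_{i|1}\to0$, and to $+\infty$ at the right end. Its intervals of constancy are null in both classes, so we may use it as a coordinate.

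Both $z_i\pm h_i$ are nondecreasing, so $h_i$ is 1-Lipschitz. A change of variables gives the marginal densities $f_{i|y}=\phi(z_i\pm h_i)(1\pm h_i')$, and likewise the joint densities. The identity $f_{i|1}=e^{g_i}f_{i|0}$ gives $h_i'=\tau_i$, and (2) follows. The bounds on $z_i,h_i,g_i$ follow from $\Phi(-B)\le1/n$ and (17).

Conditional Gaussian densities are bounded by $C$, so $f^y\le Cf_{i|y}$. In the same way, $f^y\le Cf_{k|y}(1\pm\tau_j)$ for $j\ne k$. By (17),
$$f_{k|0}\le(1+\tau_k)\frac{\phi(z_k+h_k)}{\Phi(z_k+h_k)}\le CB(1+\tau_k),$$
while $f_{k|0}\le1-\tau_k$ directly. Hence $f_{k|0}\le CB(1-\tau_k^2)$, and the same holds for $f_{k|1}$ by symmetry. Taking the minimum over $y$ proves (3). ∎

*Proof of Lemma 3.2.* Put
$$b'=\inf\{u\in[a,b]:\Psi(u)\le c_1\},\qquad a'=\sup\{u\in[a,b']:\Psi(u)\ge c_2\}.$$
Since $\Psi(u-)\le \Psi(u)\le \Psi(u+)$, we have $\Psi(b')\le c_1$ and $\Psi(a')\ge c_2$. On $(a',b')$ we have $c_1<\Psi<c_2$, and $q(a')-q(b')\ge c_2-c_1$. This proves (a).

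For (b), choose a point with $|\Psi|\le t$ in every second one of the sets counted. Consecutive chosen points $a<b$ satisfy $g(b)-g(a)\ge3t$. It suffices to show that $\int_a^b\mathbb 1\{|\Psi|\le2t\}|q'|\ge t$. If $|\Psi|\le2t$ throughout $[a,b]$, then $q(a)-q(b)\ge t$. If $\Psi(u)>2t$ at some point, apply (a) on $[u,b]$. If $\Psi(u)<-2t$ at some point, apply it on $[a,u]$. ∎

### 6.2. Proof of Lemma 3.4

We may assume $\delta<r$. Put $\Lambda=\log(2+r/\delta)$. For a triple, let
$$D=(u_2-u_1)(u_3-u_2)\,|h[u_1,u_2,u_3]| .$$
This is the vertical distance of $h(u_2)$ from the outer chord. If the triple lies in the rows at $v$ and $v'$, then $(p(v)-p(v'))h$ is within $2t$ of an affine function at all three points. Hence
$$|v-v'|\le4t/(\omega D). \tag{18}$$

Let $\mathcal T$ be the set of spread triples that are not straight. We claim that, for every $\varepsilon>0$,
$$|\mathcal T\cap\{D\le\varepsilon\}|\le Cr\Lambda^2K\varepsilon/\gamma^2. \tag{19}$$

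For triples with $|h[u_1,u_2,u_3]|>\gamma$ and $D\le\varepsilon$, the product of the gaps is at most $\varepsilon/\gamma$. Their volume is at most $r\Lambda\varepsilon/\gamma$, which is acceptable because $\gamma\le K$.

For the other triples in $\mathcal T$, each chord slope is within $\gamma(u_3-u_1)$ of $h[u_1,u_3]$. Hence, for some $m$, the value $\tau(u_m)$ differs by at least $\gamma(u_3-u_1)$ from the slope of the chord through the other two points $u',u''$.

Fix $m$, the points $u',u''$, and a dyadic $b$ with $b<u_3-u_1\le2b$. Let $\tilde h$ be $h$ minus that chord, and let $\tilde\tau$ be $\tau$ minus its slope. Computing the area of the triangle in two ways gives $|u'-u''|\,|\tilde h(u_m)|=(u_3-u_1)D$. Thus $u_m$ lies in an interval of length $4b$ and satisfies
$$|\tilde h(u_m)|\le2b\varepsilon/|u'-u''|,\qquad|\tilde\tau(u_m)|\ge\gamma b .$$

Cut this interval into at most $9K/\gamma$ pieces of length at most $\gamma b/(2K)$. Take two admissible points in one piece at which $\tilde\tau$ has the same sign. Since $\tilde\tau(u)+Ku$ is nondecreasing, $\tilde\tau$ keeps that sign and has modulus at least $\gamma b/2$ between them. Their distance is therefore at most $8\varepsilon/(\gamma|u'-u''|)$.

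It follows that the admissible $u_m$ have measure at most $CK\varepsilon/(\gamma^2|u'-u''|)$. Integrate over $|u'-u''|\ge\delta$, and sum over $m$ and the $O(\Lambda)$ values of $b$. This proves (19).

Let $Z$ be the volume of the set of $(u_1,u_2,u_3,v)$ such that the triple is spread and lies in the row at $v$. Put $A=Cr\Lambda^2Kt/(\omega\gamma^2)$. By (18) and (19),
$$Z\le\int_{\mathcal T}\min\Big(r,\frac{4t}{\omega D}\Big)\le\int_0^r\min(r^3,A/u)\,du\le r\delta^3+3A\Lambda,$$
where the last integral is split at $\delta^3/r^2$.

A row of measure $l\ge8\delta$ contains spread triples of volume at least $l(l-2\delta)(l-4\delta)/6\ge l^3/16$. Hölder's inequality gives $|E|\le8r\delta+r^{2/3}(16Z)^{1/3}$, and the lemma follows. ∎

### 6.3. Proof of Lemma 3.5

Write $\tau=\tau_j$ and $\eta=\eta_j$. By (2),
$$(\ell-\ell_0)/2=\operatorname{artanh}\tau(u)-R_v(u),\qquad R_v(u)=(\Omega_{jj}u+p(v))h_j(u)+q_1(v)u+q_0(v).$$
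Here $p=\sum_{i\ne j}\Omega_{ji}z_i$ has slope $\pm\omega$ in $v$, and $q_1=\sum_{i\ne j}\Omega_{ji}h_i$. This is the form required in Lemma 3.4.

Since $\operatorname{artanh}\tau(u)+2Bu$ is nondecreasing, (4) allows us to take $K=2B\eta$. Also by (4), on a straight triple of diameter $b$ in a row of $E$,
$$\operatorname{osc}R_v\le t+4e^2\gamma b/\eta, \tag{20}$$
where $\operatorname{osc}$ denotes the maximum minus the minimum over the triple.

(a) Put $\delta_0=\{t/(\omega\eta\nu^2)\}^{1/5}$. We may assume that $\delta_0\le1$ and $\nu\le CB$, since otherwise the claim is trivial. Let
$$\delta=C_2B\delta_0,\qquad\gamma=c_2\eta\nu\delta/B^3,$$
where $C_2$ is large and then $c_2$ is small. In particular, $\gamma\le K$.

Suppose that a row of $E\cap\{\nu_j\ge\nu\}$ contains a spread straight triple, of diameter $b$. In $R_v$, replace $h_j$ by its outer chord, whose slope we call $\sigma$. This gives a quadratic $\tilde R$ with leading coefficient $\Omega_{jj}\sigma$. It agrees with $R_v$ at $u_1$ and $u_3$, and differs from it at $u_2$ by at most $CB\gamma b^2$. By (20) and $b\le2B$,
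$$\operatorname{osc}\tilde R\le A:=t+CB^2\gamma b/\eta .$$

The product of the gaps is at least $\delta b/2$, so $\Omega_{jj}|\sigma|\le2A/(\delta b)$. Next,
$$|\tilde R'(u_1)|\le A/b+\Omega_{jj}|\sigma|b\le CBA/(\delta b).$$
At $(u_1,v)$ we have $\tilde R'=(\Omega h)_j+\sigma(\Omega z)_j$ and $|\tau-\sigma|\le2\gamma b$. Since $\Omega_{jj}\ge1$, we conclude that
$$\nu\le\nu_j\le\frac{CBt}{\delta^2}+\frac{CB^3\gamma}{\eta\delta}\le C(C_2^{-2}+c_2)\,\nu .$$
The last step uses $t=\delta_0^5\omega\eta\nu^2\le CB\nu\delta_0^2$. For our choice of constants this is a contradiction.

Lemma 3.4 therefore applies. It bounds the measure by
$$\lesssim r\delta_0+r\{t/(\omega\eta\nu^2\delta_0^2)\}^{1/3}=2r\delta_0 .$$

(b) We have $R_v'=\Gamma_j$, so $\operatorname{osc}R_v\ge rb/4$ on any triple of diameter $b$. Take $\delta=8t/r$ and $\gamma=c\eta r$ with $c$ small. A spread triple has $t\le rb/16$, so by (20) it cannot be straight. Lemma 3.4 gives
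$$|E|\lesssim t+\{rt/(\omega\eta)\}^{1/3}\lesssim\{t/(\omega\eta)\}^{1/3}.$$

(c) The mixed difference of $\ell/2$ over a rectangle is $-\Omega_{jk}\iint(\tau_j+\tau_k)$. If all four corners lie in $E$, then $\omega\zeta|u-u'||v-v'|\le2t$. By the Cauchy–Schwarz inequality, as in [5],
$$|E|^2\le r\iint\min\Big(r,\frac{2t}{\omega\zeta|u-u'|}\Big)\,du\,du'\lesssim\frac t{\omega\zeta}.$$
Since $|E|\lesssim1$, the same bound holds for $|E|^3$. ∎

### 6.4. Proof of Proposition 3.3

Let $A=\Omega-I$. Then $\partial_iQ=-2\{(Ah)_i+\tau_i(Az)_i\}$. The identity $\Omega\Sigma=I$ gives $A_{ii}=-\sum_{k\ne i}\Omega_{ik}\Sigma_{ki}$. So the $i$th row of $A$ has $\ell_1$ norm at most $2s\omega_i$, and $|\tau_i(Az)_i|\le CB\theta$.

From $I-\Sigma=\Sigma A$ we get $|\Sigma_{ij}|\le2s\omega_j$ for $i\ne j$. Hence
$$|(Ah)_i|=\Big|\sum_{j\ne i}\Sigma_{ij}(\Omega h)_j\Big|\le C\theta .$$
This proves the first assertion.

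For the second, it suffices to treat the set where $\omega_j\nu_j\ge\lambda$ for one fixed $j$. This set is empty unless $\omega:=\omega_j\ge c\lambda/B$. Choose $k\ne j$ with $|\Omega_{jk}|=\omega$, and freeze the other coordinates. Put $\nu=\lambda/\omega$ and $\eta=\max(\eta_j,\eta_k)$. Then $\omega\nu^2\ge\lambda^2/\kappa$, and $M\lesssim\eta^2$ by (3). So it is enough to prove, on each slice,
$$\big|\{|\ell|\le t,\ \nu_j\ge\nu\}\big|\lesssim\Big(\frac t{\omega\nu^2}\Big)^{1/5}+\Big(\frac t{\omega\eta}\Big)^{1/3}. \tag{21}$$

If $|\tau+\tau'|\ge\eta/30$ throughout $H_j\times H_k$, then Lemma 3.5(c) gives (21).

Otherwise (4) gives $\min(\eta_j,\eta_k)\ge(e^{-2}-1/15)\eta\ge\eta/15$. There is also a sign $\varsigma$ such that $\tau_j=\varsigma+O(\eta)$ and $\tau_k=-\varsigma+O(\eta)$ on the cell. This is trivial if $\eta\ge1/2$. If $\eta<1/2$, each of $H_j,H_k$ lies within $\eta$ of $1$ or of $-1$, and the two signs must be opposite.

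The function $h_j+\varsigma z_j$ has derivative $2\varsigma+O(\eta)$, while $h_k+\varsigma z_k$ has derivative $O(\eta)$. Moreover, $\Gamma_j=(\Omega(h+\varsigma z))_j+O(B\eta)$. Arguing in the same way for $k$, we find constants $u^*,v^*=O(B)$ such that
$$\Gamma_j=2\varsigma\Omega_{jj}(u-u^*)+O(B\eta),\qquad\Gamma_k=-2\varsigma\Omega_{kk}(v-v^*)+O(B\eta).$$

Apply Lemma 3.5(a) to the part of the slice in a square of side $CB\eta$ centered at $(u^*,v^*)$. It contributes $\lesssim\eta^{4/5}\{t/(\omega\nu^2)\}^{1/5}$.

Cover the rest of the slice by dyadic annuli
$$r/4<\max(|u-u^*|,|v-v^*|)\le r/2 .$$
There are $O(L)$ of them, because $|\operatorname{artanh}\tau_j|\le CL$. Each is covered by four rectangles. On each rectangle, one of $\Gamma_j,\Gamma_k$ has constant sign and modulus at least $r/4$. Lemma 3.5(b), with $j$ and $k$ exchanged if necessary, bounds each contribution by $\lesssim\{t/(\omega\eta)\}^{1/3}$. This proves (21). ∎

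### 6.5. Proof of Lemma 3.6

If some $O_i$ is empty, take the two half-spaces given by a separating threshold. Otherwise we claim that, for each $i$ and $a>0$,
$$\operatorname{sgn}\ell(z+ae_i)\ge\operatorname{sgn}\ell(z)\quad\text{for almost every }z .$$
This is clear if $\Sigma=I$.

Let $\alpha>1$ and suppose that the claim fails. Then there are $t_0>0$ and a bounded set of $z$, of positive measure, with the following property. Between $z$ and $z+ae_i$, the function $\ell$ passes either from at least $t_0$ to at most 0, or from at least 0 to at most $-t_0$. On bounded sets, $Q$ is Lipschitz and $f^0$ is bounded below. Lemma 3.2(a) and Fubini's theorem then give
$$\mathbb P(0<|\ell|\le t)\ge c_Pt\qquad(0<t\le t_0)$$
for some $c_P>0$. This contradicts the margin assumption as $t\to0$.

By the claim, the averages of $\operatorname{sgn}\ell$ over the cubes $z+[0,1/k]^S$ are nondecreasing in each coordinate. So is their upper limit $\Psi$ as $k\to\infty$. This function is Borel and equals $\operatorname{sgn}\ell$ almost everywhere. Put
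$$\begin{aligned}G^+&=\{x\in O:\Psi(z(x))>0\}\cup\{x:F_{i|0}(x_i)=1\text{ for some }i\in S\},\\ G^-&=\{x\in O:\Psi(z(x))<0\}\cup\{x:F_{i|1}(x_i)=0\text{ for some }i\in S\}.\end{aligned}$$
The set $G^+$ is increasing and $G^-$ is decreasing. They equal $\{\ell>0\}$ and $\{\ell<0\}$ up to null sets. Undoing the sign changes preserves the property of their sections. ∎

## 7. Proofs for Section 4

### 7.1. Proof of Lemma 4.1

We use the relative Vapnik–Chervonenkis inequalities [2, Theorem 5.1]. Let $G$ be a law on the line and $\hat G$ its empirical version. They state that each of
$$\sup_I\frac{G(I)-\hat G(I)}{G(I)^{1/2}},\qquad\sup_I\frac{\hat G(I)-G(I)}{\hat G(I)^{1/2}}$$
exceeds $\epsilon$ with probability at most $4(2n+1)^2e^{-n\epsilon^2/4}$. Note that $|\sqrt a-\sqrt b|\le|a-b|/\sqrt{\max(a,b)}$.

Hoeffding's inequality for U-statistics gives $\mathbb P(|\hat\Sigma_{jk}-\Sigma_{jk}|>\epsilon)\le Ce^{-cn\epsilon^2}$; see [10]. Since $n\epsilon^2=L^2$ and $d\le n^{C_d}$, a union bound finishes the proof. ∎

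### 7.2. Proof of Lemma 4.2

If $J$ places $i$ in $\hat S$, then on $\mathcal A$ the difference $P_{i|1}(J)-P_{i|0}(J)$ is nonzero and has the empirical sign. A monotone likelihood ratio implies stochastic order. So $i\in S''$, and the declared direction is correct.

Assume from now on that $g_i$ is nondecreasing. For $I\subset(-\infty,x]$, the ratio $P_{i|1}(I)/P_{i|0}(I)$ is at most $e^{g_i(x)}$. For $I\subset[x,\infty)$, it is at least $e^{g_i(x)}$. Hence $\underline g_i\le g_i\le\overline g_i$.

(a) The half-line $J=\{g_i>t\}$ satisfies
$$(1-e^{-t/2})P_{i|1}(J)^{1/2}\le P_{i|1}(J)^{1/2}-P_{i|0}(J)^{1/2}\le4\epsilon .$$
The half-line $\{g_i<-t\}$ is symmetric.

(b) By (a), we may take $i\in\hat S$. Suppose that both $I\cap(-\infty,x]$ and $I\cap[x,\infty)$ have $\mu_i$-mass at least $C\epsilon^2/t^2$. Using these two intervals in the definitions gives
$$\underline g_i(x)\ge\inf_Ig_i-t,\qquad\overline g_i(x)\le\sup_Ig_i+t .$$
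So $w_i(x)\le3t$. The other points of $I$ have mass at most $2C\epsilon^2/t^2$.

(c) On $\mathcal A$, the set $\{\hat m_{i|y}<2L^5/n\}$ has $P_{i|y}$-mass $\lesssim1/n$.

Apply (b) with $t=1$ to the unit level intervals of $g_i$ within $\{|g_i|\le L\}$. Since $\mu_i(|g_i|>L)\le2/n$, we get $\mu_i(w_i>3)\lesssim1/n$.

On $\{\overline g_i<0\}$ we have $P_{i|1}=\mu_i$, and on $\{g_i\ge-1\}$ we have $P_{i|0}\le e\mu_i$. It remains to bound $P_{i|0}(J\cap\{\overline g_i\ge0\})$, where $J=\{g_i<-1\}$. If $P_{i|0}(J\cap[x,\infty))\ge C\epsilon^2$, then this interval shows that $\overline g_i(x)<0$. The required mass is therefore at most $C\epsilon^2$. ∎

### 7.3. Proof of Lemma 4.3

We use the following deterministic form of the estimate behind [15, Lemma 3.1]. Let $u,u'\in[0,1]$, with $m=\min(u,1-u)\ge L^5/n$. Suppose that $|\sqrt u-\sqrt{u'}|$ and $|\sqrt{1-u}-\sqrt{1-u'}|$ are both at most $4\epsilon$. Then $|u-u'|\le C\epsilon\sqrt m\le m/2$. Since $(\Phi^{-1})'(u)\le C/\min(u,1-u)$,
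$$|\Phi^{-1}(u)-\Phi^{-1}(u')|\le C\epsilon/\sqrt m. \tag{22}$$
Hence $|\hat z_i-z_i|$ and $|\hat h_i-h_i|$ are at most $C\epsilon/\sqrt{m(x)}$ for $i\in S\cup\hat N$. The same bound holds for $|h_i|$ when $i\in S''\setminus\hat S$.

For $i\in\hat S$, the vector $\Omega e_i$ is $s$-sparse and satisfies $\|\hat\Sigma\Omega e_i-e_i\|_\infty\le s\kappa\epsilon$. Thus $\Delta=\hat b_i-\Omega e_i$ is $2s$-sparse, and
$$\Big(\frac1{2s\kappa}-\epsilon\Big)\|\Delta\|_1^2\le\Delta^T\hat\Sigma\Delta\le2s\kappa\epsilon\|\Delta\|_1 .$$
So $\|\Delta\|_1\le C\epsilon$. Comparing $\hat Q$ term by term with $Q=-2\sum_{i\in S''}h_i(\Omega e_i-e_i)^Tz$ gives
$$|\hat Q-Q|\le CB\epsilon/\sqrt{m(x)}+CB^2\epsilon\le CL\epsilon/\sqrt{m(x)}\le CL^{-1/2}.\qquad∎$$

### 7.4. Proof of Lemma 4.4

Keep only the coordinates on which $D$ depends, and drop the class index. Let $\Pi$ and $\tilde\Pi$ be the products of the marginals. Then $dP=k\,d\Pi$, where
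$$k=(\det\Sigma)^{-1/2}\exp\{-\tfrac12a^T(\Omega-I)a\},\qquad a_i=\Phi^{-1}(F_i(x_i)).$$
Similarly $d\tilde P=\tilde k\,d\tilde\Pi$. Let $m(x)=\min_im_i(x_i)$, and let $T'$ be the box $\{m\ge L^5/n\}$. Its complement has mass $\lesssim1/n$ under both laws. So we may assume $D\subset T'$.

By (22), $|\log(k/\tilde k)|\le CL\epsilon/\sqrt m\le1$ on $T'$. There $\tilde m_i$ is within a constant factor of $m_i$. Since $\tilde F_i(X_i)$ is uniform under $\tilde P$,
$$\int_{T'}(k^{1/2}-\tilde k^{1/2})^2\,d\tilde\Pi\le CL^2\epsilon^2\int_{T'}m^{-1}\,d\tilde P\lesssim\frac1n .$$
By the triangle inequality in $L^2$, it remains to compare $(\int w\,d\Pi)^{1/2}$ with $(\int w\,d\tilde\Pi)^{1/2}$, where $w=k\mathbb 1_D$. We exchange the marginals one at a time.

Since $\Omega_{ii}\ge1$, the function $\log k$ is concave in $a_i$. The sections of $\{w>\lambda\}$ in direction $i$ are therefore intervals. Write $w=\int_0^\infty\mathbb 1\{w>\lambda\}\,d\lambda$, and apply the $L^2$ triangle inequality in $(\lambda,x_{-i})$. Exchanging the $i$th marginal then changes the square root by at most
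$$3\epsilon\Big(\int\sup_{x_i}w\ d\Pi'_{-i}\Big)^{1/2}, \tag{23}$$
where each factor of $\Pi'_{-i}$ is a marginal of $P$ or of $\tilde P$.

Cut each side of $T'$ into $O(L)$ intervals on which the corresponding score $a_j$ increases by between $1/(2B)$ and $1/B$. Each such interval has $P_j$-mass at least $L^5/(2nB)$, which is much larger than $\epsilon^2$. So its $\tilde P_j$-mass is at most twice its $P_j$-mass.

On a product $I=\prod_jI_j$ of these intervals, $\log k$ oscillates by at most $C$. The integral in (23) is therefore at most
$$C\sum_I\frac{P(I)}{P_i(I_i)}\le CL .$$
There are at most $2s$ exchanges, and the lemma follows. ∎
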